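# Distribution Free Testing of Linear-Invariant Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many structural assumptions on functions $f:\mathbb F_2^n\to\mathbb R$, such as Fourier sparsity, spectral decay and low degree, are preserved by linear substitutions. Under the uniform distribution, every bounded class of this kind can be tested with a number of queries independent of $n$. Under an unknown distribution, such testers are known for a few self-correctable classes, most recently the Fourier-sparse functions.

We show that sparsity is the only source of such testers. A nondegenerate linear-invariant class is distribution-free testable if and only if its members are approximated, at every point, by sparse combinations of bounded-degree polynomial phases. In that case a nonadaptive one-sided tester with $O(1/\delta)$ queries exists for each fixed accuracy. Otherwise every tester, even adaptive and two-sided, has complexity $\Omega(n/\log n)$. This gap is optimal up to the logarithm. For Boolean classes the classification needs no nondegeneracy assumption. We also show that tolerant distribution-free testing of Fourier sparsity cannot be dimension-free.

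## 1 Introduction

Learning in high dimension rests on structural assumptions, and on the Boolean cube many of them concern the Fourier expansion

$$f(x)=\sum_{\alpha\in\mathbb F_2^n}\widehat f(\alpha)(-1)^{\langle\alpha,x\rangle}.$$

One may assume that few coefficients are nonzero, that they decay at a given rate, or that their $\ell_1$ norm is small. One may also replace the parities by polynomials of higher degree. Each of these assumptions survives a linear substitution of the input. It is natural to ask which of them can be checked at a cost that does not grow with $n$.

Under the uniform distribution, property testing gives a complete answer. After the linearity test of Blum et al. [1993], testers were found for triangle-freeness [Green, 2005], Fourier sparsity [Gopalan et al., 2011] and many other classes. Kaufman and Sudan [2008] identified invariance as the common feature. Bhattacharyya et al. [2013] handled every locally characterized affine-invariant property. Tidor and Zhao [2022] then proved that every linear-invariant property closed under restriction to subspaces is testable, as conjectured by Bhattacharyya et al. [2015].

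Much less is known in the *distribution-free* model [Goldreich et al., 1998], where distance is measured under an unknown distribution. Halevy and Kushilevitz [2007] showed that a uniform tester and a self-corrector together give a distribution-free tester. Ghosh and Roy [2026] carried out this plan for real-valued Fourier-sparse functions by building a *self-approximator*, and left tolerant testing open. Lower bounds are known for particular classes, such as conjunctions [Glasner and Servedio, 2009, Chen and Xie, 2016], and for testers that only draw samples [Blais et al., 2021]. For dense graphs, Gishboliner and Shapira [2019] characterized the properties testable under an unknown vertex distribution.

In this work we ask for such a characterization in the linear-invariant setting. In particular, is self-correction necessary, and how far beyond Fourier sparsity can it reach?

### 1.1 $(\varepsilon,\delta)$-Distribution-Free Tester for a Class

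A *linear-invariant class* is a family $\mathcal P=\bigcup_n\mathcal P_n$ with two properties. Each $\mathcal P_n$ is a nonempty closed set of functions $\mathbb F_2^n\to[-1,1]$. Also, $g\circ L\in\mathcal P_m$ for every $g\in\mathcal P_n$ and every linear map $L:\mathbb F_2^m\to\mathbb F_2^n$, invertible or not.

**Input:** Oracle access to $f:\mathbb F_2^n\to\mathbb R$, and independent samples from an unknown distribution $D$.

**Goal:** Decide, with probability at least $2/3$, which of the following holds.

- **(YES)** $f\in\mathcal P_n$.
- **(NO)** $f$ is *$(\varepsilon,\delta)$-far* from $\mathcal P$ under $D$. That is, every $g\in\mathcal P_n$ satisfies
$$\mathrm{dist}_D^\varepsilon(f,g):=\Pr_{x\sim D}\big[|f(x)-g(x)|>\varepsilon\big]>\delta.$$

**Complexity measure:** The total number of queries and samples. We call $\mathcal P$ *testable* if, for all $\varepsilon,\delta\in(0,1)$, this number can be bounded independently of $n$. A nonadaptive tester fixes its queries after seeing the samples and before seeing any value of $f$.

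**Remark 1.** *Any bounded range can be rescaled to $[-1,1]$. An $s$-Fourier-sparse function with $\mathbb E[f^2]=1$ is bounded by $\sqrt s$, so this setting includes the problem of Ghosh and Roy [2026].*

### 1.2 Our Contribution

We relate testability to three properties of a class.

- For $a\ne b$, an *$(a,b)$-spike of dimension $k$* in $g$ is a point $x$ and a linear map $L$ on $\mathbb F_2^k$ with $g(x)=b$ and $g(x+Lv)=a$ for all $v\neq0$. The class is **spike-free** if, for each $a\neq b$, the $(a,b)$-spikes in its members have bounded dimension.
- The class is **self-approximable** if for every $\varepsilon>0$ there are $\tau>0$ and an algorithm, with query complexity independent of $n$, that does the following. Given any $x$, and an oracle $f$ with $\mathrm{dist}_U^\tau(f,g)\le\tau$ for some $g\in\mathcal P$, it returns a value within $\varepsilon$ of $g(x)$ with probability at least $2/3$. Here $U$ is the uniform distribution.
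- The class is **higher-order sparse** if for every $\varepsilon>0$ there are $s,d$ such that each $g\in\mathcal P$ satisfies
$$\max_x\Big|g(x)-\sum_{i=1}^s c_i(-1)^{P_i(x)}\Big|\le\varepsilon$$
for some reals $c_i$ and polynomials $P_i:\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$.

The class of all functions is trivially testable, so some exclusion is needed. Call $\mathcal P$ **degenerate** if, for some distinct $a,b,c$, it contains the whole of one of these two families:

- all $\{a,b\}$-valued functions with value $a$ at the origin;
- all functions that equal $c$ on the hyperplane $x_1=0$ and are $\{a,b\}$-valued off it.

**Theorem 1 (Main Theorem).** *For a nondegenerate linear-invariant class $\mathcal P$, the following are equivalent.*

1. *$\mathcal P$ is testable.*
2. *$\mathcal P$ is spike-free.*
3. *$\mathcal P$ is self-approximable.*
4. *$\mathcal P$ is higher-order sparse.*

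*If they hold, $\mathcal P$ has a nonadaptive one-sided tester with $\lceil4/\delta\rceil$ samples and $O_{\mathcal P,\varepsilon}(1/\delta)$ queries. If they fail, there are $\varepsilon,\delta>0$ for which every adaptive two-sided tester has complexity $\Omega_{\mathcal P}(n/\log n)$.*

Thus the method of Halevy and Kushilevitz is complete for these classes. Adaptivity and two-sided error never affect which of them are testable. Every linear-invariant subclass of a nondegenerate testable class is also testable.

For Boolean functions we can remove the nondegeneracy assumption.

**Corollary 1.** *Let $\mathcal P$ be a linear-invariant class of $\{0,1\}$-valued functions, and let $\mathcal P^c=\{g\in\mathcal P:g(0)=c\}$. Suppose that, for each $c\in\{0,1\}$, either $\mathcal P^c$ has bounded $\mathbb F_2$-degree or it contains every Boolean function with $g(0)=c$. Then $\mathcal P$ is testable with complexity $O(1/\delta)$. Otherwise it requires $\Omega(n/\log n)$ for some constant $\delta$.*

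The second case includes triangle-freeness, indicators of subspaces, and Boolean functions of spectral norm at most any fixed $M\ge1$. For real-valued functions we obtain a sharp threshold.

**Corollary 2.** *The class $\{g:\sum_\alpha|\widehat g(\alpha)|^p\le1\}$ is testable for every $0<p<1$. For $p=1$ and small constant $\varepsilon,\delta$, its complexity is $\Omega(n/\log n)$ and $O(n)$. More generally, no nondegenerate convex linear-invariant class with a nonconstant member is testable.*

The same lower bound construction rules out a dimension-free tolerant tester, which answers the question of Ghosh and Roy [2026].

**Corollary 3.** *For $\pm1$-valued $f$, it takes complexity $\Omega(n/\log(sn))$ to distinguish the following two cases: $f$ equals a single character on the support of $D$, or $f$ is $(1/2,1/3)$-far under $D$ from every $s$-Fourier-sparse function.*

Finally, the complexity of a tester limits the order of the polynomials involved. Nonclassical polynomials are defined in Section 2.

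**Theorem 2.** *Let $\mathcal P$ be a testable Boolean linear-invariant class that is closed under translations and omits some Boolean function. Suppose that complexity $q$ suffices for $\delta=1/3$ in every dimension. Then each member of $\mathcal P$ is a function of $O_q(1)$ nonclassical polynomials of degree less than $\log_2q+2$.*

### 1.3 Organization

Section 2 states the published results we use, and Section 3 outlines the proof. Section 4 gives the self-approximator and the tester. Section 5 gives the lower bound and proves Theorem 1 and its corollaries. The arguments that use higher-order Fourier analysis are in the appendix.

## 2 Background

**Definition 1 (Restrictions).** *Let $\mathcal R_k$ be the set of functions $v\mapsto g(x+Lv)$ on $\mathbb F_2^k$, where $g\in\mathcal P$, $x$ is a point and $L$ is linear.*

The map $(u,v)\mapsto ux+Lv$ is linear, so $\mathcal R_k=\{G(1,\cdot):G\in\mathcal P_{1+k}\}$. Hence $\mathcal R_k$ is compact. The family $\bigcup_k\mathcal R_k$ is closed under restriction to subspaces.

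**Fact 1** [Graham and Rothschild, 1971]. *For all $k,t$ there is an $r$ such that every $t$-colouring of $\mathbb F_2^r\setminus\{0\}$ is constant on the nonzero vectors of some $k$-dimensional subspace.*

**Fact 2** [Tidor and Zhao, 2022]. *Let $\Sigma$ be finite, and let $\mathcal Q$ be a family of functions $\mathbb F_2^n\to\Sigma$ closed under invertible linear maps and restriction to subspaces. For every $\gamma>0$ there is a nonadaptive algorithm, with query complexity independent of $n$, that always accepts members of $\mathcal Q$. It rejects, with probability at least $2/3$, any function that differs from every member on more than a $\gamma$ fraction of points.*

Write $e(t)=e^{2\pi it}$ and $\Delta_hQ(x)=Q(x+h)-Q(x)$. A map $Q:\mathbb F_2^n\to\mathbb R/\mathbb Z$ is a *nonclassical polynomial* of degree at most $d$ if all its $(d+1)$-fold derivatives vanish. If also $Q(0)=0$, its values lie in $2^{-d}\mathbb Z/\mathbb Z$ [Tao and Ziegler, 2012].

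For $S\subseteq[r]$ put $h_S=\sum_{i\in S}h_i$. With $\mathcal C$ denoting complex conjugation, the Gowers norms are given by

$$\|F\|_{U^r}^{2^r}=\mathbb E_{x,h_1,\dots,h_r}\prod_{S\subseteq[r]}\mathcal C^{|S|}F(x+h_S).$$

They are translation invariant and nondecreasing in $r$.

**Fact 3** [Green and Tao, 2010; for (i), see Bhattacharyya et al., 2013, Lemma 1.12]. *Let all functions below be bounded by $1$ in absolute value.*

*(i) For real-valued $F_S$, we have $\big|\mathbb E_h\prod_{\emptyset\ne S\subseteq[r]}F_S(h_S)\big|\le\min_S\|F_S\|_{U^{2^r}}$.*

*(ii) If $B_i(h_1,\dots,h_r)$ does not depend on $h_i$, then $\big|\mathbb E_hF(h_{[r]})\prod_iB_i\big|\le\|F\|_{U^r}$.*

The *atoms* of a set $\mathcal B$ of polynomials are their joint level sets. We write $\mathbb E[F\mid\mathcal B]$ for the function obtained by averaging $F$ on each atom.

**Fact 4** [Tao and Ziegler, 2012, Bhattacharyya et al., 2013]. *For all $d,t\in\mathbb N$, $\xi>0$ and nonincreasing $\theta:\mathbb N\to(0,1)$, there is a $C$ with the following property. For any $f_1,\dots,f_t:\mathbb F_2^n\to\{0,1\}$ there is an additive group $\mathcal B$ of at most $C$ nonclassical polynomials, each of degree at most $d$ and vanishing at $0$, such that:*

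- *$\|f_i-\mathbb E[f_i\mid\mathcal B]\|_{U^{d+1}}\le\xi$ for all $i$;*
- *$\|e(Q)\|_{U^{\deg Q}}\le\theta(|\mathcal B|)$ for all nonzero $Q\in\mathcal B$.*

This is the decomposition theorem with a high-rank polynomial factor, combined with the theorem that high rank forces a small Gowers norm. Here $\mathcal B$ is the group generated by the factor. Hatami et al. [2019] give an exposition.

## 3 Proof Sketch

Suppose first that $\mathcal P$ is spike-free. By Ramsey's theorem, every large affine subspace through $x$ contains a smaller one on which $g\in\mathcal P$ is nearly constant away from $x$. As there are no large spikes, that constant is close to $g(x)$. This gives a self-approximator with no algebraic information about $\mathcal P$, and hence a tester.

Averaging the self-approximator writes $g(x)$ as a bounded combination of pattern densities around $x$. Regularity lemmas usually describe a function only at most points. These densities, however, are controlled by a polynomial factor at *every* base point. This gives higher-order sparsity. Bhattacharyya and Gopi [2017] used Gowers norms in a related way to bound the size of affine-invariant locally correctable codes.

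Now suppose that $\mathcal P$ has large spikes. Then its members can carry arbitrary labels on linearly independent samples while looking trivial elsewhere. We hide many copies of a forbidden function on random subspaces, so that the tester samples at most one point from each copy. This use of the birthday paradox follows Glasner and Servedio [2009]. The tester can still query sums of its samples, so we define the function on every short sum as a member of $\mathcal P$ would be defined. There is room for this while $q\log q\ll n$.

## 4 The Algorithm

We begin by showing that, in a spike-free class, one value on a large affine subspace is stably determined by the others.

**Lemma 1.** *Let $\mathcal P$ be spike-free and $\varepsilon>0$. There are $r\ge2$ and $\eta>0$ such that, for all $\phi,\psi\in\mathcal R_r$,*
$$\max_{v\ne0}|\phi(v)-\psi(v)|\le\eta\quad\Longrightarrow\quad|\phi(0)-\psi(0)|\le\varepsilon.$$
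*The same holds for every larger $r$.*

*Proof.* We first find $k$ and $\eta\le\varepsilon/3$ with the following property: if the values of $\phi\in\mathcal R_k$ off the origin lie in an interval of length $\eta$, then all of them are within $\varepsilon/3$ of $\phi(0)$.

Suppose there are no such $k,\eta$. Then for every $k$ some $\phi_k\in\mathcal R_k$ varies by at most $1/k$ off the origin and has $|\phi_k(0)-\phi_k(v_k)|>\varepsilon/3$ for some $v_k$. Along a subsequence, $\phi_k(0)\to b$ and $\phi_k(v_k)\to a$, with $a\ne b$. Restrict to the first $m$ coordinates and use compactness of $\mathcal R_m$. This gives an $(a,b)$-spike of every dimension $m$, a contradiction.

Now partition $[-1,1]$ into finitely many intervals of length at most $\eta$. Colour each $v\ne0$ by the pair of intervals containing $\phi(v)$ and $\psi(v)$. For all large $r$, Fact 1 gives a monochromatic $k$-dimensional subspace. For any nonzero $v$ in it,
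$$|\phi(0)-\psi(0)|\le|\phi(0)-\phi(v)|+|\phi(v)-\psi(v)|+|\psi(v)-\psi(0)|\le\varepsilon.\qquad\square$$

Both algorithms below take $r$ and $\eta$ from Lemma 1.

> **Algorithm 1: SELF-APPROXIMATE**
>
> **Input:** Oracle $f$; point $x$; accuracy $\varepsilon$.
>
> 1. Choose a uniformly random linear $L:\mathbb F_2^r\to\mathbb F_2^n$, and query $f(x+Lv)$ for all $v\ne0$.
> 2. If some $\phi\in\mathcal R_r$ is within $\eta/2$ of all the answers, return $\phi(0)$. Otherwise return $0$.

**Lemma 2.** *A linear-invariant class is spike-free if and only if it is self-approximable.*

*Proof.* Let $\mathcal P$ be spike-free, put $\tau=\min(\eta/2,2^{-r}/3)$, and suppose $\mathrm{dist}_U^\tau(f,g)\le\tau$. Each query of Algorithm 1 is uniformly distributed. So with probability at least $2/3$, all answers are within $\eta/2$ of $\psi(v)=g(x+Lv)$. In that event a suitable $\phi$ exists, and Lemma 1 gives $|\phi(0)-g(x)|\le\varepsilon$.

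Conversely, an $(a,b)$-spike of dimension $k$ gives $G\in\mathcal P_{1+k}$ with $G(1,0)=b$ and $G(1,w)=a$ for $w\ne0$. The member $G'(u,w)=G(u,w+ue_1)$ differs from $G$ at only two points, and $G'(1,0)=a$. For large $k$, the oracle $G$ is within any prescribed distance $\tau$ of both members. No algorithm can be within $|a-b|/3$ of each of $a$ and $b$ with probability $2/3$. $\square$

For the tester, fix a finite $\eta/2$-net of $[-1,1]$. Let $\bar f(x)$ be a net point nearest to $f(x)$, or an extra symbol if $|f(x)|>1$. Let $\mathcal Q$ consist of the net-valued functions that are within $\eta/2$ of a member of $\mathcal P$ at every point. This family satisfies the hypotheses of Fact 2. The two stages below follow Halevy and Kushilevitz [2007] and Ghosh and Roy [2026].

> **Algorithm 2: DISTRIBUTION-FREE TESTER**
>
> **Input:** Oracle $f$; samples from $D$; parameters $\varepsilon,\delta$.
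>
> 1. Run the algorithm of Fact 2 for $\mathcal Q$ on $\bar f$, with $\gamma=2^{-r-1}$. If it rejects, return REJECT.
> 2. Repeat $\lceil4/\delta\rceil$ times: draw $x\sim D$ and a uniformly random linear $L:\mathbb F_2^r\to\mathbb F_2^n$. If $v\mapsto f(x+Lv)$ is not in $\mathcal R_r$, return REJECT.
> 3. Return ACCEPT.

**Lemma 3.** *For a spike-free class, Algorithm 2 is a nonadaptive one-sided $(\varepsilon,\delta)$-tester with $O_{\mathcal P,\varepsilon}(1/\delta)$ queries.*

*Proof.* Step 1 makes $O_{\mathcal P,\varepsilon}(1)$ queries, and Step 2 makes $2^r\lceil4/\delta\rceil$.

**Completeness.** If $f\in\mathcal P$, then $\bar f\in\mathcal Q$ and every check passes.

**Soundness.** Let $f$ be $(\varepsilon,\delta)$-far under $D$. If $\bar f$ has distance more than $\gamma$ from $\mathcal Q$, Step 1 rejects with probability at least $2/3$. Otherwise some $g\in\mathcal P$ has $\mathrm{dist}_U^\eta(f,g)\le\gamma$.

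A sample $x$ has $|f(x)-g(x)|>\varepsilon$ with probability more than $\delta$. Given $x$, with probability at least $1-2^r\gamma=1/2$ we have $|f-g|\le\eta$ at every $x+Lv$ with $v\ne0$. When both events occur, Lemma 1 shows that the restriction of $f$ is not in $\mathcal R_r$. So the acceptance probability is at most $(1-\delta/2)^{4/\delta}<1/3$. $\square$

Next we identify the spike-free classes.

**Lemma 4.** *A linear-invariant class is spike-free if and only if it is higher-order sparse.*

The proof of Lemma 4 is deferred to the appendix.

## 5 The Lower Bound

All our lower bounds come from one construction, whose ingredients are the following.

- A function $G:\mathbb F_2^t\times\mathbb F_2^k\to\mathbb R$ and a *background* $G_0:\mathbb F_2^t\to\mathbb R$, with $\Pr_w[G(u,w)\ne G_0(u)]\le\rho$ for every $u$. We allow $t=0$.
- A linear map $\lambda:\mathbb F_2^j\to\mathbb F_2^t$.
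- An *arbitrary* map $\kappa:\mathbb F_2^j\to\mathbb F_2^k$ with $\kappa(0)=0$.

These define a *pattern* $F(y)=G(\lambda y,\kappa(y))$ on $\mathbb F_2^j$.

For a linear surjection $A:\mathbb F_2^n\to\mathbb F_2^k$, put $G_A(u,z)=G(u,Az)$. Define a distribution $D_A$ as follows. Draw $y\in\mathbb F_2^j$ uniformly. If $y=0$, output $(0,0)$. Otherwise output $(\lambda y,z)$, with $z$ uniform in $A^{-1}(\kappa(y))$.

**Lemma 5.** *Let $\mathcal P$ be any family of functions closed under linear maps, and let $F$ be $(\varepsilon,\delta)$-far from $\mathcal P$ under the uniform distribution. Suppose $n$ exceeds an absolute constant, $q\ge1$, and*
$$k\le n/4,\qquad q\rho\le1/4,\qquad(100q^22^j)^q\le2^{n/4}.$$
*Then no algorithm with $q$ samples and $q$ queries can both accept every $(G_A,D_A)$ and reject every $(\varepsilon,\delta)$-far instance on $\mathbb F_2^t\times\mathbb F_2^n$, each with probability $2/3$.*

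If $G\in\mathcal P$, then every $G_A$ lies in $\mathcal P$, so this is a lower bound for testing $\mathcal P$.

*Proof.* We may assume that the algorithm draws all $q$ samples first. Note that $q\le n/4$. We compare a random YES instance and a random NO instance with one ideal experiment. The comparisons hold for each setting of the algorithm's coins.

**The ideal experiment.** Draw independent uniform labels $y^1,\dots,y^q\in\mathbb F_2^j$, and let $J=\{\ell:y^\ell\ne0\}$. Choose $(z^\ell)_{\ell\in J}$ uniformly among linearly independent tuples in $\mathbb F_2^n$, and put $z^\ell=0$ for $\ell\notin J$. The samples are $(\lambda y^\ell,z^\ell)$. A query $(u,z)$ receives the answer
$$\begin{cases}G\big(u,\sum_{\ell\in I}\kappa(y^\ell)\big)&\text{if }z=\sum_{\ell\in I}z^\ell\text{ with }I\subseteq J,\\ G_0(u)&\text{if }z\notin\mathrm{span}(z^1,\dots,z^q).\end{cases}$$
The labels and the vectors $z^\ell$ determine all the queries of this run, even for an adaptive algorithm.

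**The YES instance.** Choose the surjection $A$ uniformly and use $(G_A,D_A)$. Given the labels, the pair $(A,(z^\ell)_{\ell\in J})$ is uniform among the solutions of $Az^\ell=\kappa(y^\ell)$ in which $A$ is surjective. The vectors are dependent with probability at most $2^{q+k-n}$.

Consider instead the process that chooses the ideal vectors first, and then a uniform linear $A$ satisfying these equations. Its output is uniform among the solutions in which the vectors are independent. Here $A$ is uniform on a complement of their span, so it fails to be surjective with probability at most $2^{k+q-n}$. The two processes are therefore within total variation distance $O(2^{-n/2})$.

In the second process, $G_A$ gives the ideal answer whenever $z$ lies in the span. For $z$ outside the span, $Az$ is uniform given the labels and vectors, so the answer differs from $G_0(u)$ with probability at most $\rho$. Take a union bound over the queries of the ideal run. The YES and ideal transcripts are within distance $q\rho+O(2^{-n/2})$.

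**The NO instance.** Let $N=100q^2$, and choose independent uniform linear maps $M_1,\dots,M_N:\mathbb F_2^j\to\mathbb F_2^n$. Let $\mathcal Y$ be the set of tuples $\mathbf y=(y_1,\dots,y_N)$ with at most $q$ nonzero entries, and write $M\mathbf y=\sum_iM_iy_i$. Then $|\mathcal Y|\le(N2^j)^q\le2^{n/4}$. So $M$ is injective on $\mathcal Y$ except with probability at most $2^{-n/2}$. When it is injective, define
$$f(u,z)=\begin{cases}G\big(u,\sum_i\kappa(y_i)\big)&\text{if }z=M\mathbf y\text{ with }\mathbf y\in\mathcal Y,\\ G_0(u)&\text{otherwise.}\end{cases}$$
When it is not, define $f$ arbitrarily. Put $X_i(y)=(\lambda y,M_iy)$, and let $D$ be the law of $X_i(y)$ for uniform $i$ and $y$.

Suppose $M$ is injective on $\mathcal Y$. Then $f\circ X_i=F$ for every $i$. Each $X_i$ is linear, so $g\circ X_i\in\mathcal P$ for every $g\in\mathcal P$. Averaging over $i$ shows that $f$ is $(\varepsilon,\delta)$-far under $D$.

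The sampled indices $i_1,\dots,i_q$ are distinct except with probability at most $1/200$. Given that they are distinct, the vectors $z^\ell=M_{i_\ell}y^\ell$ for $\ell\in J$ are independent and uniform. So they have the ideal distribution up to error $2^{q-n}$. Condition on the indices, the labels and these vectors.

Let $W\subseteq\mathcal Y$ be the span of the $q$ tuples that have $y^\ell$ in position $i_\ell$ and zeros elsewhere. If $M$ is injective on $\mathcal Y$, then $f$ gives the ideal answer whenever $z\in M(W)=\mathrm{span}(z^\ell)$. Any other query receives the ideal answer unless $z=M\mathbf y$ for some $\mathbf y\in\mathcal Y\setminus W$. Under our conditioning, each such $M\mathbf y$ is uniform. So some query of the ideal run hits one of them with probability at most $q|\mathcal Y|2^{-n}$. The NO and ideal transcripts are therefore within distance $1/200+O(2^{-n/2})$.

The two acceptance probabilities differ by at most $1/4+1/200+O(2^{-n/2})$. A correct algorithm needs a difference of at least $1/3-2^{-n/2}$. $\square$

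To apply Lemma 5, we put spikes into a normal form.

**Lemma 6.** *Suppose $\mathcal P$ has $(a,b)$-spikes of every dimension. Then there are $c,c'$ such that, for every $k$, $\mathcal P$ contains the function $G_k$ on $\mathbb F_2\times\mathbb F_2^k$ given by*
$$G_k(0,0)=c',\quad G_k(0,w)=c,\quad G_k(1,0)=b,\quad G_k(1,w)=a\qquad(w\ne0).$$

*Proof.* A spike in $g$ gives the member $G(u,w)=g(ux+Lw)$, which has the required values for $u=1$. Fix $m$ and start from a large enough spike. By Fact 1, we can restrict $w$ to an $m$-dimensional subspace on whose nonzero vectors $G(0,w)$ varies by at most $1/m$. Let $m\to\infty$ along a subsequence on which $G(0,0)\to c'$ and these nearly equal values tend to $c$. Restrict $w$ to its first $k$ coordinates and use that $\mathcal P_{1+k}$ is closed. $\square$

### 5.1 Proof of Theorem 1

Lemmas 2 and 4 show that conditions 2, 3 and 4 are equivalent. When they hold, Lemma 3 gives the tester. It remains to prove the lower bound when $\mathcal P$ is not spike-free.

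Take $a,b,c,c'$ and $G_k$ from Lemma 6. We find one function $F\notin\mathcal P$ that, for every $k\ge1$, is a pattern of some $G\in\mathcal P$ with $t\le1$ and $\rho\le2^{-k}$.

*Case 1: $c\ne c'$.* Take $t=0$ and $G=G_k(0,\cdot)$, with background $c$. As $\kappa$ ranges over maps into $\{0,e_1\}$, we obtain every $\{c,c'\}$-valued pattern with $F(0)=c'$. By nondegeneracy, one of them lies outside $\mathcal P$.

*Case 2: $c=c'=a$.* Here $G_k$ equals $a$ except at $(1,0)$. Take $t=0$ and $G=G_k$, viewed as a function of $k+1$ variables with background $a$. As $\kappa$ ranges over maps into $\{(0,0),(1,0)\}$, we obtain every $\{a,b\}$-valued pattern with $F(0)=a$. Again one of them lies outside $\mathcal P$.

*Case 3: $c=c'\ne a$.* Take $t=1$, $G=G_k$ and $\lambda y=y_1$, with background $G_0(0)=c$ and $G_0(1)=a$. We obtain every pattern that equals $c$ on $y_1=0$ and is $\{a,b\}$-valued elsewhere. If one of them lies outside $\mathcal P$, we are done. Otherwise nondegeneracy forces $c=b$. Then, in every dimension, $\mathcal P$ contains the function equal to $a$ at $(1,0)$ and $b$ elsewhere. This is Case 2 with $a$ and $b$ exchanged.

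Let $F$ have $j$ variables. Since $\mathcal P_j$ is closed, there is $\varepsilon\in(0,1)$ with $\|F-g\|_\infty>\varepsilon$ for all $g\in\mathcal P_j$. So $F$ is $(\varepsilon,2^{-j-1})$-far under the uniform distribution. Take $k=\lceil\log_2n\rceil$. For large $n$, the conditions of Lemma 5 hold for some $q=\Omega(n/(j+\log n))$. $\square$

### 5.2 Proofs of the Corollaries

*Proof of Corollary 1.* A Boolean function within $1/3$ of $\sum_{i\le s}c_i(-1)^{P_i}$ at every point is a function of $P_1,\dots,P_s$, so it has degree at most $sd$. Hence a Boolean class is higher-order sparse exactly when its degree is bounded.

Each nonempty $\mathcal P^c$ is linear-invariant. It is degenerate only if it contains every Boolean function with $g(0)=c$. Under the stated condition, query $f(0)$ and follow the verdict of the tester for $\mathcal P^{f(0)}$. That tester is trivial if the class is full or empty.

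If the condition fails for $c$, apply Section 5.1 to $\mathcal P^c$. The resulting pattern has $F(0)=G(0,0)=c$, so it lies outside all of $\mathcal P$. Lemma 5 therefore applies to $\mathcal P$. $\square$

*Proof of Corollary 2.* A linear substitution merges Fourier coefficients, and $|x+y|^p\le|x|^p+|y|^p$ for $p\le1$. So these classes are linear-invariant. They are nondegenerate: affine restrictions do not increase the spectral norm, whereas the $\{a,b\}$-valued inner product function has spectral norm tending to infinity.

For $p<1$, the $i$-th largest coefficient has magnitude at most $i^{-1/p}$. This sequence is summable, so the class is higher-order sparse with $d=1$.

Now let $\mathcal P$ be convex, with a member $g$ and a point $x$ such that $g(x)\ne g(0)$. Average the members $z\mapsto g(\ell(z)x)$ over all linear forms $\ell$ on $\mathbb F_2^k$. The result equals $g(0)$ at the origin and $(g(0)+g(x))/2$ elsewhere. So $\mathcal P$ is not spike-free. This covers $p=1$.

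For the upper bound at $p=1$, draw $m$ samples and accept if some member agrees with $f$ on all of them. The convex hull of the signed characters has Rademacher complexity $O(\sqrt{n/m})$. In the NO case, every member has $\mathbb E_D\min(1,|f-g|)\ge\varepsilon\delta$. By symmetrization and contraction, $m=O(n/(\varepsilon\delta)^2)$ suffices. $\square$

*Proof of Corollary 3.* By Sauer's lemma, the $s$-sparse functions $g$ on $\mathbb F_2^j$ give at most $2^{js}(2^j+1)^s$ different sets $\{g>0\}$. By Hoeffding's inequality, for some $j=O(\log 2s)$ there is $F:\mathbb F_2^j\to\{\pm1\}$ whose positive set differs from each of these on more than a third of the points. This $F$ is $(1/2,1/3)$-far from all $s$-sparse functions. After a change of sign, $F(0)=1$.

Apply Lemma 5 with $t=0$ and $k=\lceil\log_2n\rceil$. Let $G$ equal $-1$ at $e_1$ and $1$ elsewhere. Let $\kappa(y)=e_1$ if $F(y)=-1$, and $\kappa(y)=0$ otherwise. On the support of $D_A$, the function $G_A$ equals the character $(-1)^{(Az)_1}$. All the instances are $\pm1$-valued. $\square$

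## 6 Conclusion

Among nondegenerate linear-invariant classes, distribution-free testability, self-approximability and higher-order sparsity coincide. Every other class needs nearly linear complexity. The result has three limits.

**Quantitative bounds.** Our upper bounds inherit their constants from Ramsey theory and regularity, and they concern queries rather than running time. They do not replace polynomial bounds for specific classes, such as that of Ghosh and Roy [2026].

**Degenerate classes.** Corollary 1 covers all Boolean linear-invariant classes. With three or more values, a class can constrain part of each value and leave the rest free. Lemma 5 still gives necessary conditions for such classes, but we do not classify them.

**Other fields.** Fact 1 fails for colourings of vectors in odd characteristic. A classification over other prime fields would have to account for further Ramsey patterns besides spikes.

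## Appendix

### Proof of Lemma 4

**Sparse classes are spike-free.** Given $a\ne b$, take $s,d$ for accuracy $|a-b|/3$. On an $(a,b)$-spike of dimension $k$, the approximant takes a value at $x$ that it takes at no other point $x+Lv$. Hence
$$\prod_{i\le s}\big(1+P_i(x+Lv)+P_i(x)\big)$$
is the indicator of $v=0$. That indicator has degree $k$, so $k\le sd$.

**Spike-free classes are sparse.** We need a version, with the base point held fixed, of the equidistribution of high-rank factors [Bhattacharyya et al., 2013].

**Claim 1.** *Let $\mathcal B$ be as in Fact 4, and let $r\ge1$. Choose $Q_S\in\mathcal B$ for each nonempty $S\subseteq[r]$, and put*
$$Q=\sum_SQ_S,\qquad E(x)=\mathbb E_{h_1,\dots,h_r}\,e\Big(\sum_SQ_S(x+h_S)\Big).$$
*Then at least one of the following holds:*

*(a) $\deg Q<r$, and $E(x)=e(Q(x))$ for every $x$;*

*(b) $|E(x)|\le\theta(|\mathcal B|)$ for every $x$.*

*Proof.* Write $\Delta_T=\prod_{i\in T}\Delta_{h_i}$. Every function $P$ satisfies $P(x+h_S)=\sum_{T\subseteq S}\Delta_TP(x)$. For nonempty $T$, put $Q'_T=\sum_{S\supseteq T}Q_S\in\mathcal B$. Then
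$$\sum_SQ_S(x+h_S)=Q(x)+\sum_{T\ne\emptyset}\Delta_TQ'_T(x).\tag{1}$$

Suppose $\deg Q'_T<|T|$ for all nonempty $T$. Then the last sum vanishes. By inclusion–exclusion, $Q=\sum_{T\ne\emptyset}(-1)^{|T|+1}Q'_T$, which has degree less than $r$. This is (a).

Otherwise, choose an inclusion-maximal nonempty $T$ with $\deg Q'_T\ge|T|$. The terms of (1) indexed by proper supersets of $T$ vanish. Every remaining term, other than the one indexed by $T$, is independent of some $h_i$ with $i\in T$. The term indexed by $T$ is $Q'_T(x+h_T)$ plus terms with that same property. Fix the $h_i$ with $i\notin T$ and apply Fact 3(ii). This gives
$$|E(x)|\le\|e(Q'_T)\|_{U^{|T|}}\le\|e(Q'_T)\|_{U^{\deg Q'_T}}\le\theta(|\mathcal B|).\qquad\square$$

Now let $\mathcal P$ be spike-free and $\varepsilon\in(0,1)$. Take $r,\eta$ from Lemma 1, and put $m=2^r-1$. Let $\Sigma$ be a finite partition of $[-1,1]$ into intervals of length at most $\eta$. Identify the nonzero vectors of $\mathbb F_2^r$ with the nonempty sets $S\subseteq[r]$.

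*Step 1: averaging the self-approximator.* For $\boldsymbol\sigma=(\sigma_S)\in\Sigma^m$, choose some $\phi\in\mathcal R_r$ with $\phi(S)\in\sigma_S$ for all nonempty $S$, and put $\Psi(\boldsymbol\sigma)=\phi(0)$. If there is no such $\phi$, put $\Psi(\boldsymbol\sigma)=0$.

Fix $g\in\mathcal P_n$, and let $f_\sigma$ be the indicator of $\{x:g(x)\in\sigma\}$. By Lemma 1, for every $x$ and $h$, the intervals containing the values $g(x+h_S)$ form a tuple whose $\Psi$-value is within $\varepsilon$ of $g(x)$. Average over $h$. For every $x$,
$$\Big|g(x)-\sum_{\boldsymbol\sigma}\Psi(\boldsymbol\sigma)\Lambda_{\boldsymbol\sigma}(x)\Big|\le\varepsilon,\qquad\text{where }\Lambda_{\boldsymbol\sigma}(x)=\mathbb E_h\prod_{S\ne\emptyset}f_{\sigma_S}(x+h_S).\tag{2}$$

*Step 2: regularization.* Apply Fact 4 to the functions $f_\sigma$, with
$$d=m,\qquad\xi=\frac{\varepsilon}{m|\Sigma|^m},\qquad\theta(C)=\frac{\varepsilon}{(C|\Sigma|)^m}.$$
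In $\Lambda_{\boldsymbol\sigma}(x)$, replace each $f_{\sigma_S}$ by $\mathbb E[f_{\sigma_S}\mid\mathcal B]$, one at a time. Apply Fact 3(i) to the translates by $x$. The total change is at most $m\xi$, for every $x$.

The atom of $x$ is determined by the character $Q\mapsto e(Q(x))$ of $\mathcal B$. By Fourier inversion on the dual group, each $\mathbb E[f_\sigma\mid\mathcal B]$ has the form $\sum_{Q\in\mathcal B}\beta_Qe(Q)$ with $|\beta_Q|\le1$. Expanding the product gives $|\mathcal B|^m$ averages of the kind in Claim 1. Those of type (a) are constant on atoms. The others contribute at most $|\mathcal B|^m\theta(|\mathcal B|)$ in total.

Sum over $\boldsymbol\sigma$ in (2) and take real parts. We obtain a function $g^\star$, constant on the atoms of $\mathcal B$, with
$$\|g-g^\star\|_\infty\le3\varepsilon.\tag{3}$$
The bound on $|\mathcal B|$ depends only on $\mathcal P$ and $\varepsilon$.

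*Step 3: passing to classical polynomials.* Expand $Q\in\mathcal B$ in its derivatives at $0$ along the coordinate directions. This writes $2^dQ(x)$, modulo $2^d$, as a sum $Z(x)$ of monomials of degree at most $d$ in the bits of $x$, with repetitions allowed.

By Lucas's theorem, the $i$-th binary digit of $Z$ is $\binom Z{2^i}\bmod2$. This is the elementary symmetric polynomial of degree $2^i$ in those monomials, so it has $\mathbb F_2$-degree at most $d2^i$. Thus $g^\star$ is a real function of at most $d|\mathcal B|$ classical polynomials, each of degree at most $d2^d$. Take the Fourier expansion of this outer function. It writes $g^\star$ as a combination of at most $2^{d|\mathcal B|}$ phases $(-1)^P$ with $\deg P\le d2^d$. $\square$

### Proof of Theorem 2

We first bound the dimension of spikes. Since $\mathcal P$ is closed under translations, it is closed under all affine maps. If $\mathcal P^c$ contained every function with $g(0)=c$, then restricting to the hyperplane $x_1=1$ would give every Boolean function. So Corollary 1 shows that $\mathcal P$ has bounded degree.

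By counting, for large $j$ there is a Boolean $F$ on $\mathbb F_2^j$ at distance more than $1/3$ from $\mathcal P_j$, with either prescribed value at $0$. A spike of dimension $k$ gives a member $G$ on $\mathbb F_2^k$ that is constant except at $0$. Every Boolean $F$ with $F(0)=G(0)$ is a pattern of $G$. Lemma 5, with $\rho=2^{-k}$ and $n$ large, gives $q>2^k/4$. Hence $\mathcal P$ has no spike of dimension $k=\lceil\log_2(4q)\rceil$.

The class of all Boolean functions with no spike of this dimension is linear-invariant and spike-free. Apply the preceding proof to it, with $\varepsilon=1/10$ and $r\ge k$. By (3), each $g\in\mathcal P$ is constant on the atoms of a group $\mathcal B$ of size $O_k(1)$. Moreover $\theta(|\mathcal B|)<|\mathcal B|^{-(2^k-1)}$.

Suppose $x$ and $x'$ agree on every $Q\in\mathcal B$ of degree less than $k$. The indicator of the atom of $x'$ is $\mathbb E_{Q\in\mathcal B}\,e(Q(\cdot)-Q(x'))$. So the probability that $x+h_S$ lies in this atom for all nonempty $S\subseteq[k]$ equals
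$$\mathbb E_{(Q_S)}\Big[e\Big(-\sum_SQ_S(x')\Big)\,\mathbb E_h\,e\Big(\sum_SQ_S(x+h_S)\Big)\Big].$$
Apply Claim 1 with $k$ in place of $r$. Each term of type (a) equals $1$, and the all-zero tuple is of this type. Every other term has absolute value at most $\theta(|\mathcal B|)$. So the probability is at least $|\mathcal B|^{-(2^k-1)}-\theta(|\mathcal B|)>0$.

If $g(x)\ne g(x')$, this would give a spike of dimension $k$. Therefore $g$ is a function of the members of $\mathcal B$ of degree at most $k-1<\log_2q+2$. $\square$
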